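# Comparing regression curves in $L^1$: the exact price of computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two regression curves are called equivalent if the area between them is smaller than a given margin. We ask how much efficiency is lost if a test for equivalence has to be computed in polynomial time. For Gaussian linear models, and for every fixed level and power, the answer is a factor $\sqrt{\pi/2}$ in the margin. For identical curves this is a factor $\pi/2$ in the sample size. We construct a polynomial time test which keeps its level in finite samples and attains any larger factor in every model and design. We prove that no smaller factor can be attained unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Keywords: equivalence testing, area between curves, sample size, computational-statistical gap, Grothendieck inequality

AMS Subject classification: 62F03; 62C20; 68Q17

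## 1 Introduction

To show that two regression curves are similar, for instance the dose response curves of two populations, one fixes a distance $d$ and a margin $\epsilon>0$ and tests

$$H_0: d\ge\epsilon\quad\text{versus}\quad H_1:d<\epsilon. \tag{1.1}$$

Dette et al. (2018) developed bootstrap tests for the maximal deviation and the $L^2$-distance. Bastian et al. (2023) proposed the area between the curves. Their tests are consistent and have asymptotic level $\alpha$ when the model and the margin are fixed. This leaves open how small a margin can be established from a given experiment.

For the area, this problem has a computational side. If the curves are evaluated at $N$ points, the null hypothesis for the maximal deviation is a union of $2N$ half-spaces. For the area it is a union of $2^N$ half-spaces, one for each sign pattern, and a test has to exclude all of them. We therefore ask: *does a test that can be computed need more observations than the best test, and how many more?*

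Optimal testing under $L^1$-separation has mainly been studied for independent coordinates and multinomial data (Ingster and Suslina, 2003; Valiant and Valiant, 2017; Chhor et al., 2024). Goldenshluger et al. (2015) and Juditsky and Nemirovski (2016) construct nearly optimal tests for unions of convex sets, the latter also from quadratic statistics. Computational barriers for tests are usually derived from average-case conjectures (Berthet and Rigollet, 2013), and Moitra and Wein (2023) obtain exact error rates in this way. Worst-case assumptions have been used for estimation and learning (Zhang et al., 2014; Blanc et al., 2025).

The results closest to ours come from optimization. A positive semidefinite quadratic form can be maximized over sign vectors within a factor $\pi/2$ in polynomial time (Nesterov, 1998), a fact which Chen et al. (2020) apply to mean estimation. Any better factor is NP-hard (Briët et al., 2017). These theorems concern the single point of $H_0$ that is nearest to the truth. At a fixed level, however, power is governed by mixtures of many null points, and neither theorem answers our question.

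In Section 2 we define the smallest margin and show that no polynomial time test comes closer to it than a factor $\sqrt{\pi/2}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In Section 3 we give a matching test, with no condition on the dimension, the design or the correlations. Section 4 examines the existing bootstrap tests in an example. Section 5 contains the proofs.

## 2 The smallest margin for the area between the curves

We observe two independent samples

$$Y_{\ell,i,j}=f_\ell(x_{\ell,i})^\top\beta_\ell+\eta_{\ell,i,j},\qquad j=1,\dots,n_{\ell,i},\quad i=1,\dots,k_\ell,\quad \ell=1,2,$$

where $\beta_\ell\in\mathbb R^{p_\ell}$ and the errors are independent $\mathcal N(0,\sigma_\ell^2)$ with known variances. The information matrices are non-singular. The covariate ranges over an interval $\mathcal X$, divided into $N$ cells on which $f_1$ and $f_2$ are constant. Such step functions arise whenever the area

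$$d=\int_{\mathcal X}|f_1(x)^\top\beta_1-f_2(x)^\top\beta_2|\,dx$$

is evaluated by quadrature.

As in any sample size calculation, we fix a level $\alpha$ and a power $\gamma$ with $0<\alpha<\gamma<1$. The power is required at a planning value $\beta^0$ of $\beta=(\beta_1,\beta_2)$. A *plan* consists of the regression functions, the design, the variances and $\beta^0$, all given by rational numbers.

The least squares estimator $\hat\beta$ is sufficient. After centring at $\beta^0$ and standardizing, it becomes

$$X\sim\mathcal N(b,I_p),\qquad d=d(b)=\sum_{i=1}^N|c_i+a_i^\top b|, \tag{2.1}$$

where $p=p_1+p_2$, the $c_i$ and $a_i$ are known, and the planning value is $b=0$. The *smallest margin* of the plan is

$$\epsilon^*=\inf\big\{\epsilon:\ \text{some test }\varphi\text{ has }E_0\varphi\ge\gamma\text{ and }E_b\varphi\le\alpha\text{ whenever }d(b)\ge\epsilon\big\}.$$

Note that $d(0)\le\epsilon^*$.

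A *procedure* is a randomized algorithm which receives a plan and a rational margin, reads digits of $\hat\beta$, and decides whether to reject $H_0$.

- It is *valid* if it has level $\alpha$ for every plan and margin.
- It has *factor* $\kappa$ if its power at $\beta^0$ is at least $\gamma$ whenever $\epsilon\ge\kappa\epsilon^*$.

Running time is measured in terms of the bit length of the plan and the margin. Recall that $\mathrm{NP}\subseteq\mathrm{BPP}$ means that Boolean satisfiability has a randomized polynomial time algorithm.

**Theorem 2.1.** *Let $0<\alpha<\gamma<1$ and $\kappa<\sqrt{\pi/2}$. If there is a valid polynomial time procedure with factor $\kappa$, then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if only plans with the same model, design and planning value in both groups are admitted.*

**Remark 2.2.**

(a) If the planned curves are identical, replicating the design $n$ times divides $\epsilon^*$ by $\sqrt n$. A factor $\kappa$ in the margin is then a factor $\kappa^2$ in the sample size. So in the worst case a polynomial time test needs about $57\%$ more observations than the best test. The proof also shows that it is NP-hard to approximate $\epsilon^*$ within a factor below $\sqrt{\pi/2}$.

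(b) This is a worst-case statement. The plans in the proof have many parameters and are observed on only half of $\mathcal X$. The theorem does not say that a particular small model is difficult.

## 3 Polynomial time methodology

Rescale $d$ so that $\epsilon=1$. We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $P_U$ for the orthogonal projection onto $U$. For positive weights $w_i$ with sum one and a matrix $S\succeq0$, put

$$K_w=\sum_i\frac{a_ia_i^\top}{w_i},\qquad F(S)=\sum_i(a_i^\top Sa_i)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$F(S)^2\le\operatorname{tr}(K_wS),\qquad |d(b+h)-d(b)|^2\le h^\top K_wh. \tag{3.1}$$

We say that $X$ *passes the screen* for a matrix $M\succeq0$ if $X^\top MX-\operatorname{tr}M\le s\|M\|_F$.

The test uses linear statistics on a subspace $U$ of bounded dimension. It uses quadratic statistics on an orthogonal subspace $W$, in which no single direction matters. Let $H$ be the space of pairs $u=(v,M)$, where $v\in U$ and $M$ is a symmetric matrix on $W$, with inner product $v^\top v'+\operatorname{tr}(MM')$. Define

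$$T_u(X)=v^\top X+(X^\top MX-\operatorname{tr}M)/\sqrt2 .$$

For $u_1,\dots,u_J\in H$, let $\operatorname{Gram}(u)$ be the matrix of their inner products.

Given points $\mu_1,\dots,\mu_J\in U$, put $c_{ij}=c_i+a_i^\top\mu_j$ and

$$F_j(h,S)=\sum_i\big(c_{ij}^2+2c_{ij}a_i^\top h+a_i^\top Sa_i\big)^{1/2},$$

$$\mathcal C_j=\big\{(\mu_j,S/\sqrt2)\in H:\ S\succeq hh^\top\text{ and }F_j(h,S)\ge1-4\delta\text{ for some }h\in W\big\}. \tag{3.2}$$

The function $F_j$ is concave, and $\mathcal C_j$ is closed and convex. Since $F_j(h,hh^\top)=d(\mu_j+h)$, the set $\mathcal C_j$ is a relaxation of the part of $H_0$ lying over $\mu_j$.

The algorithm uses constants $\delta,Q,s,s',k_{\max}$. For each $k\le k_{\max}$ it also uses numbers $\rho_k,\tau_k$, points $\mu_1,\dots,\mu_J\in\mathbb R^k$, and a finite list $\mathcal L_k$ of pairs $(\Gamma,\psi)$. Here $\Gamma$ is a covariance matrix and $\psi$ is a test on $\mathbb R^J$. All of these depend only on $\alpha,\gamma,\kappa$ and are specified in Section 5.3.

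> **Algorithm 1.** Equivalence test for the area between the curves
>
> (1) Find weights such that $K=K_w$ satisfies $\|K\|_F\le Q$.
>
> (2) Find an orthogonal decomposition $\mathbb R^p=U\oplus V\oplus W$ with $k=\dim U\le k_{\max}$, $\|P_VKP_V\|_F\le\delta^2/s'$ and $\|P_WKP_W\|_{op}\le\tau_k$. Identify $U$ with $\mathbb R^k$.
>
> (3) Find $(\Gamma,\psi)\in\mathcal L_k$ and $u_j=(v_j,M_j)\in H$ such that $M_j\succeq0$, $\langle u_j,\cdot\rangle\ge1$ on $\mathcal C_j$ for all $j$, and $\operatorname{Gram}(u)\preceq\Gamma$.
>
> (4) Let $B$ be spanned by the eigenvectors of $M_1,\dots,M_J$ with eigenvalues above $\rho_k$. Put $P=P_W-P_B$ and $u_j'=(v_j,PM_jP)$. Calculate $T=(T_{u_j'}(X))_{j\le J}+\zeta$, where $\zeta\sim\mathcal N(0,\Gamma-\operatorname{Gram}(u'))$ is independent of $X$.
>
> (5) If $X$ passes the screens for $I$, $P_U$, $P_VKP_V$ and $P_B$, reject $H_0$ with probability $\psi(T)$. If a screen fails, or if (1) or (3) finds no solution, do not reject.

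**Theorem 3.1.** *Let $0<\alpha<\gamma<1$ and $\kappa>\sqrt{\pi/2}$. The constants can be chosen such that Algorithm 1 is a valid polynomial time procedure with factor $\kappa$.*

**Remark 3.2.**

(a) Level and power are guaranteed in finite samples, for every plan. The planned curves may cross, touch, or coincide on a set of positive measure.

(b) The constants obtained from the proof are very large. The theorem identifies what polynomial time permits, and Algorithm 1 is not meant for routine use.

## 4 Behaviour of the bootstrap tests

Let $\mathcal X=[0,q]$, and let $f_1=f_2$ equal the $j$th unit vector on the $j$th unit cell. Take two observations per cell and group, unit variances, and $\beta^0=0$. Then $X=\hat\beta_1-\hat\beta_2\sim\mathcal N(b,I_q)$ and $d(b)=\|b\|_1\le\sqrt q\,|b|$. The chi-square test shows that $\epsilon^*=O(q^{3/4})$. We apply the two bootstrap tests of Bastian et al. (2023), using the known variances. Let $Z^*$ be an independent standard normal vector.

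The percentile test rejects if the conditional $(1-\alpha)$-quantile of $\|X+Z^*\|_1$ is below $\epsilon$. By Anderson's inequality this quantile is at least that of $\|Z^*\|_1$, which is $(\sqrt{2/\pi}+o(1))q$. Hence this test has no finite factor.

For the constrained test, let $\|b\|_1=\epsilon=o(q)$. Then $\|X\|_1/q\to\sqrt{2/\pi}$ in probability, so the bootstrap data are generated from the unconstrained estimate. As $\|X+Z^*\|_1/q\to2/\sqrt\pi$, the statistic falls below the bootstrap $\alpha$-quantile with probability tending to one. Hence this test is not valid in the sense of Section 2.

Neither statement conflicts with the results of Bastian et al., in which $q$ and $\epsilon$ are fixed.

## 5 Proofs

Throughout, $Z$ is a standard normal vector. We use two elementary facts.

**(F1)** Under (2.1), and for $M\succeq 0$, the statistic $X^\top MX-\operatorname{tr}M$ has mean $b^\top Mb$ and variance at most $2\|M\|_F^2+4\|M\|_{op}\,b^\top Mb$. Let $\eta>0$ and $s=\sqrt{2/\eta}$. By Chebyshev's inequality, the screen for $M$ is passed with probability at least $1-\eta$ if $b=0$. For a suitable $s'=s'(\eta)$, it is passed with probability at most $\eta$ if $b^\top Mb>s'\|M\|_F$.

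**(F2)** Let $u_j=(v_j,M_j)\in H$ satisfy $|u_j|\le L$ and $\|M_j\|_{op}\le\rho$ for $j\le J$. As $\rho\to0$ with $J$ and $L$ fixed, the bounded Lipschitz distance between the law of $(T_{u_j}(Z))_j$ and $\mathcal N(0,\operatorname{Gram}(u))$ tends to zero, uniformly in $u$ and in the dimension.

To see (F2), pass to a subsequence along which the Gram matrices converge. After diagonalization, a linear combination of the $T_{u_j}(Z)$ is a normal variable plus an independent sum $\sum_l\omega_l(Z_l^2-1)$ with $\max|\omega_l|\to0$. The theorems of Lindeberg and Cramér–Wold apply.

### 5.1 Proof of Theorem 2.1

The following lemma strengthens the hardness result of Briët et al. (2017). It hides a whole distribution of extremal vectors, *while making their covariance matrix known*.

The encoding of constraints as a subspace and the use of Rademacher sums follow Guruswami et al. (2016) and Briët et al. (2017). The masking in Step 1 adapts an idea from zero-knowledge proofs (Dwork et al., 1992; Kilian et al., 1997).

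**Lemma 5.1.** *For every $\delta>0$ there is a polynomial time algorithm which, given a Boolean formula, either correctly declares it unsatisfiable or returns rational matrices $D$ and $\Sigma\succeq0$, with $\operatorname{tr}\Sigma=1$, such that the following holds.*

*(a) If the formula is satisfiable, there is a symmetric random vector $z$ with $Ezz^\top=\Sigma$ and $\|Dz\|_1=1$ almost surely.*

*(b) If it is unsatisfiable, then $\|Dz\|_1\le(\sqrt{2/\pi}+\delta)|z|$ for all $z$ in the range of $\Sigma$.*

*Proof.* By the PCP theorem (Arora et al., 1998) we may assume that each clause has three literals on distinct variables, and that in the unsatisfiable case every assignment violates at least a fraction $\nu$ of the clauses. Here $\nu>0$ is an absolute constant.

*Step 1: masking.* We compute in $\mathbb F_2$. Write each variable as the sum of three new variables, its *shares*. A negation is obtained by complementing the first share.

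A clause holds if and only if the product of its three negated literals is zero. Expanding the product gives an equation $t_1+\dots+t_{27}=0$, where each $t_i$ depends on one share of each of the three variables. For each clause introduce a $27\times3$ array of new variables $y_{il}$, and the 30 constraints

$$y_{i1}+y_{i2}+y_{i3}=t_i\quad(i\le27),\qquad \sum_iy_{il}=0\quad(l\le3).$$

Together these imply the clause. Let $\mathcal E$ be the set of all constraints. In the unsatisfiable case every assignment violates at least a fraction $\nu'=\nu/30$ of them.

In the satisfiable case, fix a satisfying assignment. Choose the shares uniformly given their sums. Then choose the arrays independently and uniformly given their row and column sums. We claim:

> The variables occurring in any two constraints are uniformly distributed over the assignments that satisfy these two constraints.

Two constraints contain at most two shares of each variable, so the shares they contain are independent and uniform. Given all shares, each array is uniform on an affine space. Its restriction to at most two lines (rows or columns) is therefore uniform on the image of that space.

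This image consists of all fillings of the lines with the correct sums. Indeed, choose a row and a column different from the given lines. The entries outside this row and column can be prescribed freely, and the sums determine the rest. The number of fillings does not depend on the shares, and the claim follows.

For $e\in\mathcal E$, let $L_e$ be the set of satisfying assignments of $e$, so that $|L_e|\le2^{26}$. Consider vectors $z=(z_e(a))_{e\in\mathcal E,\,a\in L_e}$. Let $\mathcal V$ be the subspace defined by the following relations:

- the total $\sum_az_e(a)$ is the same for all $e$;
- for each variable $y$ and each $c\in\mathbb F_2$, the partial sum $\sum_{a:a(y)=c}z_e(a)$ is the same for all $e$ containing $y$.

Our random assignment defines a vector $z^{(1)}\in\mathcal V$, where $z_e^{(1)}(a)$ is the indicator that its restriction to $e$ equals $a$. By the claim, $\Sigma_1=Ez^{(1)}z^{(1)\top}$ can be computed from the formula alone.

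The algorithm computes this matrix for any input formula, using the uniform laws in the claim. Its trace is $|\mathcal E|$. If it is not positive semidefinite with range in $\mathcal V$, the formula is declared unsatisfiable.

*Step 2: a vector-valued inequality.* Suppose that the formula is unsatisfiable. We show that there is an absolute constant $c_0>0$ such that

$$\sum_e\max_a\|z_e(a)\|^2\le(1-c_0)\sum_e\sum_a\|z_e(a)\|^2 \tag{5.1}$$

whenever the $z_e(a)$ lie in an arbitrary normed space and satisfy the relations defining $\mathcal V$.

Let $\bar z$ be the common total. The two partial sums of a variable add up to $\bar z$, so we can give each variable a value whose partial sum has norm at least $\|\bar z\|/2$. Let $a_e$ maximize $\|z_e(a)\|$, and put $R_e=\sum_{a\ne a_e}\|z_e(a)\|$.

If our assignment violates $e$, it differs from $a_e$ in some variable. The corresponding partial sum omits $a_e$, so $R_e\ge\|\bar z\|/2$. Hence $\sum_eR_e^2\ge\nu'|\mathcal E|\,\|\bar z\|^2/4$. Since $\|z_e(a_e)\|\le\|\bar z\|+R_e$, we obtain

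$$\sum_e\|z_e(a_e)\|^2\le\Big(\frac8{\nu'}+2\Big)\sum_eR_e^2\le2^{26}\Big(\frac8{\nu'}+2\Big)\sum_e\sum_{a\ne a_e}\|z_e(a)\|^2 .$$

This implies (5.1).

*Step 3: tensor powers.* Fix an even $t$ with $(1-c_0)^{t/2}\le\delta$, and put $m=|\mathcal E|^t$. Vectors in $\mathcal V^{\otimes t}$ have entries $z_{\mathbf e}(\mathbf a)$, where $\mathbf e\in\mathcal E^t$ and $\mathbf a\in L_{e_1}\times\dots\times L_{e_t}$. Put $\Sigma=\Sigma_1^{\otimes t}/m$, and define $D$ by

$$\|Dz\|_1=m^{-1/2}\sum_{\mathbf e}E\Big|\sum_{\mathbf a}\varepsilon_{\mathbf a}z_{\mathbf e}(\mathbf a)\Big|,$$

where the $\varepsilon_{\mathbf a}$ are independent random signs. Thus $D$ has one row for each $\mathbf e$ and each sign vector, and its size is polynomial.

For (a), take $z=\pm m^{-1/2}z^{(1)}\otimes\dots\otimes z^{(t)}$, with independent copies of $z^{(1)}$ and a random sign. Each block $z_{\mathbf e}$ has exactly one non-zero entry, of modulus $m^{-1/2}$. Hence $\|Dz\|_1=1$.

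For (b), let $z\in\mathcal V^{\otimes t}$ and put

$$N_i=\sum_{\mathbf e}\ \sum_{a_{i+1},\dots,a_t}\ \max_{a_1,\dots,a_i}z_{\mathbf e}(\mathbf a)^2 .$$

Fix $a_{i+1},\dots,a_t$ and all $e_l$ with $l\ne i$. Regard $z$ as a function of $(e_i,a_i)$ with values in $\ell^\infty(L_{e_1}\times\dots\times L_{e_{i-1}})$. It satisfies the relations defining $\mathcal V$. Applying (5.1) and summing gives $N_i\le(1-c_0)N_{i-1}$, and hence $N_t\le\delta^2|z|^2$.

The mean central limit theorem bounds the Wasserstein distance between a standardized sum of independent centred variables and $\mathcal N(0,1)$ by the sum of their third absolute moments (Goldstein, 2010). It yields

$$E\Big|\sum_{\mathbf a}\varepsilon_{\mathbf a}z_{\mathbf e}(\mathbf a)\Big|\le\sqrt{2/\pi}\,|z_{\mathbf e}|+\max_{\mathbf a}|z_{\mathbf e}(\mathbf a)| .$$

Summing over $\mathbf e$ and using the Cauchy–Schwarz inequality proves (b). $\square$

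We now prove the theorem. Put

$$\Delta=\Phi^{-1}(\gamma)-\Phi^{-1}(\alpha),\qquad\bar\epsilon=(\sqrt2\,\Delta)^{1/2}.$$

Choose $\delta>0$ with $\kappa(\sqrt{2/\pi}+2\delta)\le1-2\delta$, and a rational $\epsilon\in[(1-2\delta)\bar\epsilon,(1-\delta)\bar\epsilon]$.

Given a formula, take $D$ and the $q\times q$ matrix $\Sigma$ from Lemma 5.1. Let $G=\Sigma^{1/4}$, $r=r_0q^2$ and $p_1=rq$. The constant $r_0$ is chosen last, and $o(1)$ refers to $r_0\to\infty$, uniformly in the formula. For $b=(b_1,\dots,b_r)\in(\mathbb R^q)^r$ define

$$d_0(b)=r^{-3/4}\sum_{l=1}^r\|DGb_l\|_1=:\|A_0b\|_1 .$$

*The plan.* Compute a rational matrix $A_1$ with $\|(A_1-A_0)b\|_1\le\|b\|_1/p_1$ for all $b$. Let $\mathcal X=[0,2]$ and $f_1=f_2=f$. Divide $[0,1)$ into $p_1$ equal cells, on which $f$ runs through the unit vectors. Divide $[1,2]$ into one equal cell for each row of $A_1$, on which $f$ is that row divided by the length of the cell.

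Each group has two observations with unit variance in every cell of $[0,1)$, and $\beta^0=0$. With $b=\beta_1-\beta_2$, we have $X=\hat\beta_1-\hat\beta_2\sim\mathcal N(b,I)$ and

$$d_0(b)\le d(b)=\|A_1b\|_1+\|b\|_1/p_1\le d_0(b)+2|b|/\sqrt{p_1}. \tag{5.2}$$

*Case 1: the formula is unsatisfiable.* Let $M=r^{-1/2}I_r\otimes\Sigma^{1/2}$, so that $\|M\|_F=1$ and $\|M\|_{op}=o(1)$. Lemma 5.1(b) and the Cauchy–Schwarz inequality give

$$d_0(b)^2\le(\sqrt{2/\pi}+\delta)^2\,b^\top Mb .$$

For a small fixed $\eta$, consider the test which rejects if $X$ passes the screen for $I$ and

$$(X^\top MX-\operatorname{tr}M)/\sqrt2\le\Phi^{-1}(\gamma+2\eta).$$

By (F1) and (F2), its power at $0$ is at least $\gamma+\eta-o(1)$.

Now let $d(b)\ge(\sqrt{2/\pi}+2\delta)\bar\epsilon$. If $|b|^2>s'\sqrt{p_1}$, the rejection probability is at most $\eta$. Otherwise (5.2) gives $d(b)-d_0(b)=o(1)$, so that $b^\top Mb/\sqrt2\ge(1+\delta)\Delta$ for large $r_0$. The cross term $b^\top MZ$ has variance $o(1)\,b^\top Mb$. By (F2), the rejection probability is therefore at most

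$$\Phi\big(\Phi^{-1}(\gamma+2\eta)-(1+\delta)\Delta\big)+o(1).$$

This is below $\alpha$ for small $\eta$ and large $r_0$. Hence $\epsilon^*\le(\sqrt{2/\pi}+2\delta)\bar\epsilon\le\epsilon/\kappa$, and a procedure with factor $\kappa$ has power at least $\gamma$.

*Case 2: the formula is satisfiable.* Let $z$ be as in Lemma 5.1(a), and let $G^+$ be the pseudo-inverse of $G$. Then $GG^+z=z$, and $G^+z$ has covariance matrix $\Sigma^{1/2}$, whose trace is at most $\sqrt q$.

Let $v$ have the law of $G^+z$ conditioned on $|G^+z|^2\le\sqrt q/\delta$. It is symmetric. By Markov's inequality, $S=Evv^\top\preceq\Sigma^{1/2}/(1-\delta)$, and so $\|S\|_F\le1/(1-\delta)$.

Put $h=\epsilon r^{-1/4}$. Let $b_1,\dots,b_r$ be independent copies of $hv$, and let $\beta_1=-\beta_2=b/2$. Then $d(b)\ge d_0(b)=\epsilon$, so this prior is supported on $H_0$. The likelihood ratio of the mixture with respect to $\beta=0$ is $\prod_l(1+\xi_l)$, where

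$$1+\xi_l=E_v\exp\big(hv^\top X_l-h^2|v|^2/2\big).$$

Under $\beta=0$ the $\xi_l$ are independent, identically distributed and centred. Moreover $E(1+\xi_l)^2=E\cosh(h^2v^\top v')$, where $v'$ is an independent copy of $v$.

The projection of $\xi_l$ onto the polynomials of degree at most two is $\frac{h^2}2(X_l^\top SX_l-\operatorname{tr}S)$. It has variance $h^4\|S\|_F^2/2$ and fourth moment $O(r^{-2})$. The remainder has second moment

$$E\Big[\cosh(h^2v^\top v')-1-\tfrac12h^4(v^\top v')^2\Big]\le(h^2\sqrt q/\delta)^4=o(1/r).$$

Thus the $\xi_l$ satisfy Lindeberg's condition, and $\sum_l\log(1+\xi_l)$ is asymptotically $\mathcal N(-\omega^2/2,\omega^2)$, where

$$\omega=\epsilon^2\|S\|_F/\sqrt2\le(1-\delta)\Delta .$$

A valid procedure rejects with probability at most $\alpha$ under the mixture. By the Neyman–Pearson lemma, its power at $0$ is at most $\Phi(\Phi^{-1}(\alpha)+(1-\delta)\Delta)+o(1)$. For large $r_0$ this is at most a constant $\gamma'<\gamma$.

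To decide satisfiability, we construct the plan, simulate $\hat\beta$ under $\beta=0$ to the precision read by the procedure, and run the procedure. A constant number of repetitions distinguishes a rejection probability of at least $\gamma$ from one of at most $\gamma'$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

### 5.2 Testing a union of convex sets against a point

Let $Y\sim\mathcal N(\theta,I)$ in a Euclidean space, and let $L_\theta=\exp(\langle\theta,Y\rangle-|\theta|^2/2)$. Fix $0<\alpha_0<\gamma_0<1$. For $\lambda\in[0,\infty)^J$ define

$$\Psi(\lambda;L_1,\dots,L_J)=\alpha_0\sum_j\lambda_j+E_0\Big(1-\sum_j\lambda_jL_j\Big)_+ .$$

For arbitrary likelihood ratios $L_j$ and any test $\varphi$,

$$E_0[\varphi L_j]\le\alpha_0\text{ for all }j\quad\Longrightarrow\quad\Psi(\lambda;L_1,\dots,L_J)\ge E_0\varphi . \tag{5.3}$$

We also use that $\theta\mapsto P_\theta(R)$ is log-concave for every convex set $R$ (Prékopa, 1973).

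**Lemma 5.2.** *Let $\mathcal C_1,\dots,\mathcal C_J$ be closed convex sets. Suppose that, with empty sets omitted,*

$$\Psi(\lambda;L_{\theta_1},\dots,L_{\theta_J})\ge\gamma_0\quad\text{for all }\lambda\text{ and all }\theta_j\in\mathcal C_j. \tag{5.4}$$

*Then there is a convex set $R$ with $P_0(R)\ge\gamma_0$ and $P_\theta(R)\le\alpha_0$ on $\bigcup_j\mathcal C_j$.*

*Proof.* Minimize $\Psi$ over $\lambda$ and the $\theta_j\in\mathcal C_j$. We may restrict to $\sum\lambda_j\le1/\alpha_0$. If $|\theta_j|\to\infty$ along a minimizing sequence, then $L_{\theta_j}\to0$ in probability, and we lose nothing by setting $\lambda_j=0$. So the minimum is attained.

No $\mathcal C_j$ contains $0$, since otherwise $\Psi$ would take the value $\alpha_0$. Hence, at the minimum, the analytic function $\Lambda=\sum\lambda_jL_{\theta_j}$ equals $1$ with probability zero. Put $R=\{\Lambda\le1\}$, which is convex, and $g(\theta)=P_\theta(R)$. Dominated convergence gives

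$$\partial_{\lambda_j}\Psi=\alpha_0-g(\theta_j),\qquad\nabla_{\theta_j}\Psi=-\lambda_j\nabla g(\theta_j).$$

If $\lambda_j=0$, every choice of $\theta_j\in\mathcal C_j$ is minimizing and gives the same $R$. Hence $g\le\alpha_0$ on $\mathcal C_j$.

If $\lambda_j>0$, then $g(\theta_j)=\alpha_0$ and $\langle\nabla g(\theta_j),\theta-\theta_j\rangle\le0$ for all $\theta\in\mathcal C_j$. Log-concavity again gives $g\le\alpha_0$ on $\mathcal C_j$.

Finally, $\gamma_0\le\Psi=g(0)+\sum\lambda_j(\alpha_0-g(\theta_j))=g(0)$. $\square$

**Lemma 5.3.** *Given $J,\alpha_0,\gamma_0$ and $\eta>0$, there are $\sigma>0$ and a finite list of pairs $(\Gamma,\psi)$ with the following properties.*

*(a) Each $\Gamma$ is rational and positive definite. Each $\psi:\mathbb R^J\to[0,1]$ is continuous and piecewise linear, with rational coefficients and compact support. Under $\mathcal N(t,\Gamma)$, its mean is at least $\gamma_0-\eta$ if $t=0$, and at most $\alpha_0+\eta$ if $\max_jt_j\ge1$.*

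*(b) Whenever (5.4) holds, in any dimension, there are a listed $\Gamma$ and vectors $u_j$ such that $\langle u_j,\cdot\rangle\ge1$ on $\mathcal C_j$, $u_j=0$ if $\mathcal C_j$ is empty, and $\operatorname{Gram}(u)\preceq\Gamma-\sigma I$.*

*Proof.* Let $\mathcal U$ be the set of tuples $u_1,\dots,u_J\in\mathbb R^J$ with $|u_j|\le1/(\gamma_0-\alpha_0)$ for which some test has power at least $\gamma_0$ at $0$, and at most $\alpha_0$ whenever $\max_j\langle u_j,\theta\rangle\ge1$. The set of tests is weakly compact and power functions are continuous, so $\mathcal U$ is compact.

Suppose that (5.4) holds, and take $R$ from Lemma 5.2. The set $\{\theta:P_\theta(R)>\alpha_0\}$ is open and convex, and it contains the ball of radius $\gamma_0-\alpha_0$ about $0$. Separating it from a non-empty $\mathcal C_j$ gives a vector $u_j$ with $\langle u_j,\cdot\rangle<1$ on this set and $\langle u_j,\cdot\rangle\ge1$ on $\mathcal C_j$. For empty $\mathcal C_j$ put $u_j=0$. Average $1_R$ over the noise orthogonal to the span of the $u_j$, and embed this span isometrically in $\mathbb R^J$. This shows that $u\in\mathcal U$.

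Now fix any $u\in\mathcal U$. Put $\Gamma_0=\operatorname{Gram}(u)$, and let $E$ be its range. The test in the definition of $\mathcal U$ induces a test $\psi_0$ for $\mathcal N(t,\Gamma_0)$, $t\in E$, with the same error bounds. For $h>0$, take a rational $\Gamma$ with $\Gamma_0\prec\Gamma\preceq\Gamma_0+h^4I$, and consider the test

$$y\mapsto\psi_0(P_Ey)\,1\{|P_{E^\perp}y|\le h\}.$$

As $h\to0$, its power at $0$ is at least $\gamma_0-o(1)$. Let $\max t_j\ge1$. If $|P_{E^\perp}t|>2h$, the power at $t$ is $o(1)$. Otherwise $P_Et$ has a coordinate of at least $1-2h$. It is then within $O(h)$ of a point of $E$ with a coordinate of at least $1$, and the power is at most $\alpha_0+o(1)$. Both bounds are uniform in $t$.

Fix a small $h$, truncate this test to a large cube, and approximate it in $L^1(\mathbb R^J)$ by a function $\psi$ as in (a). The densities of $\mathcal N(t,\Gamma)$ are uniformly bounded, so (a) holds.

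The resulting open sets $\{u:\operatorname{Gram}(u)\prec\Gamma\}$ cover $\mathcal U$. A finite subcover gives the list, and compactness gives $\sigma$. $\square$

### 5.3 Proof of Theorem 3.1

Recall that $\epsilon=1$. Call the input *good* if $\kappa\epsilon^*\le1$. Choose $\delta>0$ such that

$$(1+2\delta)/\kappa<\epsilon_0:=\sqrt{2/\pi}\,(1-6\delta).$$

*Step 1: slack in the error probabilities.* We show that there is $\eta>0$ such that every good input admits a test $\varphi^*$ with

$$E_0\varphi^*\ge\gamma+10\eta,\qquad E_b\varphi^*\le\alpha-10\eta\quad\text{if }d(b)\ge\epsilon_0. \tag{5.5}$$

Put $\epsilon_1=\epsilon_0/(1+2\delta)>\epsilon^*\ge d(0)$. Take finitely many points $b_j$ with $d(b_j)\ge\epsilon_0$, and let $b_j'=b_j/(1+\delta)$. From $d(b_j)\le(1+\delta)d(b_j')+\delta d(0)$ we get $d(b_j')\ge\epsilon_1$.

By (5.3) and Lemma 5.2, there is a convex set $R$ with $P_0(R)\ge\gamma$ and $P_{b_j'}(R)\le\alpha$. Log-concavity gives

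$$P_{b_j}(R)\le\alpha':=\alpha(\alpha/\gamma)^\delta<\alpha .$$

By weak compactness, a single test $\varphi$ has power at least $\gamma$ at $0$ and level $\alpha'$ on all of $\{d\ge\epsilon_0\}$. Put $\chi=(\alpha-\alpha')/2$. Then $\varphi^*=\chi+(1-\chi)\varphi$ satisfies (5.5) with $10\eta=\chi(1-\gamma)$. We take $s$ and $s'$ from (F1) for this $\eta$.

*Step 2: the weights.* Let the input be good, and let $g\sim\mathcal N(0,S)$ with $\|S\|_F=\eta$. The Kullback–Leibler divergence of $\mathcal N(0,I+S)$ from $\mathcal N(0,I)$ is at most $\eta^2/4$, so their total variation distance is at most $\eta$. From (5.5) and $d(0)<1$ we obtain

$$\gamma-\alpha\le P(d(g)<1)\le P\Big(\sum_i|a_i^\top g|<2\Big).$$

Let $\varsigma_i$ be the standard deviation of $a_i^\top g$, so that $\sum\varsigma_i=F(S)$, and assume that this sum is positive. On the last event, the indices with $|a_i^\top g|<4\varsigma_i/F(S)$ carry at least half of the sum. The expected total of $\varsigma_i$ over these indices is at most $4$. Markov's inequality therefore gives $F(S)\le8/(\gamma-\alpha)$.

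Since $\inf_w\operatorname{tr}(K_wS)=F(S)^2$, the minimax theorem yields

$$\inf_w\|K_w\|_F=\max_{S\succeq0,\ \|S\|_F\le1}F(S)^2\le\frac{64}{\eta(\gamma-\alpha)^2}.$$

The function $w\mapsto\|K_w\|_F$ is convex, and the restriction $w_i\ge1/(2N)$ costs at most a factor $2$. So with $Q=200/(\eta(\gamma-\alpha)^2)$, part (1) of the algorithm succeeds in polynomial time on good inputs.

*Step 3: the remaining constants.* Put $\alpha_0=\alpha-9\eta$ and $\gamma_0=\gamma+8\eta$. For each $k\ge1$ choose, in this order:

- a net $\mu_1,\dots,\mu_J$ of mesh $\min(\eta,\delta/\sqrt Q)$ in the ball $\{|\mu|^2\le s'\sqrt k\}\subset\mathbb R^k$;
- the list $\mathcal L_k$ from Lemma 5.3;
- a number $L$ with $\alpha_0^{-1/2}e^{-L^2/8}\le\eta/J$ and $L^2\ge\operatorname{tr}\Gamma$ for all listed $\Gamma$;
- a number $\rho_k\le1$ so small that the normal approximations in Steps 4 and 5 have error at most $\eta$;
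- a number $\tau_k$ such that, with $D_k=J(1+2L^2/\rho_k^2)$,

$$\tau_kD_k\max(s',2L)\le\delta^2,\qquad2\tau_k\le\eta\delta^2. \tag{5.6}$$

Put $k_0=1$ and $k_{i+1}=k_i+\lceil Q^2/\tau_{k_i}^2\rceil$. Order the eigenvalues of $K$ decreasingly. Their squares sum to at most $Q^2$. Hence, among the first $\lceil Q^2s'^2/\delta^4\rceil$ blocks of indices $(k_i,k_{i+1}]$, there is one on which the squares sum to at most $\delta^4/s'^2$. The eigenvalues after this block are at most $Q/\sqrt{k_{i+1}}\le\tau_{k_i}$.

Let $U$, $V$ and $W$ be spanned by the eigenvectors before, in and after this block. This carries out part (2) with a constant $k_{\max}$. If $p$ is too small for this construction, we first append simulated coordinates on which $d$ does not depend.

*Step 4: part (3) is feasible for good inputs.* We verify (5.4) for the sets (3.2). Let $\theta_j=(\mu_j,S_j/\sqrt2)\in\mathcal C_j$, with associated vectors $h_j\in W$. We may assume that $\sum\lambda_j\le1/\alpha_0$.

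If $|\theta_j|>L$, then

$$E_0\min(1,\lambda_jL_{\theta_j})\le E_0(\lambda_jL_{\theta_j})^{1/2}\le\eta/J .$$

Deleting all such indices therefore increases $\Psi$ by at most $\eta$.

For the remaining indices, let $B_0\subset W$ be spanned by the $h_j$ and by the eigenvectors of the $S_j$ with eigenvalues above $\rho_k$. Then $\dim B_0\le D_k$. Put

$$\Pi=P_W-P_{B_0},\qquad S_j'=\Pi S_j\Pi,\qquad\theta_j'=(\mu_j,S_j'/\sqrt2).$$

We have $\|S_j'\|_{op}\le\rho_k$. The $\theta_j'$ are the images of the $\theta_j$ under one orthogonal projection of $H$. By Jensen's inequality, replacing $\theta_j$ by $\theta_j'$ does not increase $\Psi$.

Let $\xi$ be a random vector in $W$ with mean $h_j$ and second moment matrix $S_j$. Then $F_j(h_j,S_j)=\sum_i\|c_{ij}+a_i^\top\xi\|_{L^2}$, and $\Pi\xi$ is centred with covariance matrix $S_j'$. By (3.1) and (5.6),

$$F(P_{B_0}S_jP_{B_0})^2\le2L\tau_kD_k\le\delta^2 .$$

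The triangle inequality in $L^2$ now gives

$$\sum_i(c_{ij}^2+a_i^\top S_j'a_i)^{1/2}\ge1-5\delta .$$

For $c\in\mathbb R$ and $\varsigma\ge0$ we have

$$E|c+\varsigma Z_1|\ge E|cZ_2+\varsigma Z_1|=\sqrt{2/\pi}\,(c^2+\varsigma^2)^{1/2}. \tag{5.7}$$

This is Jensen's inequality: the left side is concave in $c^2$, because $(2\Phi(c/\varsigma)-1)/c$ decreases for $c>0$.

Let $g_j\sim\mathcal N(0,S_j')$. By (5.7), $E\,d(\mu_j+g_j)\ge\sqrt{2/\pi}\,(1-5\delta)$. By (3.1), $d$ is $\sqrt{\tau_k}$-Lipschitz along $W$, so the Gaussian Poincaré inequality gives $\operatorname{Var}d(\mu_j+g_j)\le\tau_k$. Chebyshev's inequality and (5.6) show that $P(d(\mu_j+g_j)<\epsilon_0)\le\eta$.

Therefore $\varphi^*$ rejects with probability at most $\alpha_0$ under $\mathcal N(\mu_j,I+S_j')$. Let $\tilde L_j$ be the likelihood ratio of this law with respect to $\mathcal N(0,I)$. By (5.3) and (5.5), $\Psi(\lambda;(\tilde L_j)_j)\ge\gamma+10\eta$.

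Diagonalizing $S_j'$ gives

$$\log\tilde L_j(Z)=T_{\theta_j'}(Z)-|\theta_j'|^2/2+R_j,\qquad\|R_j\|_{L^2}=O\big(\rho_k(L+L^2)\big).$$

The function $x\mapsto(1-\sum\lambda_je^{x_j})_+$ is bounded by $1$ and is $1$-Lipschitz, whatever $\lambda$ is. By (F2), replacing $\tilde L_j$ by $L_{\theta_j'}$ changes $\Psi$ by at most $\eta$ if $\rho_k$ is small.

Altogether the original value of $\Psi$ is at least $\gamma+8\eta$, which is (5.4). Lemma 5.3 provides vectors $u_j=(v_j,M_j)$ with $\operatorname{Gram}(u)\preceq\Gamma-\sigma I$. The set $\mathcal C_j$ is stable under adding a positive semidefinite matrix to $S$, which forces $M_j\succeq0$. So part (3) has a solution.

*Step 5: level and power.* Suppose that the algorithm reaches part (4). The input need not be good. The $u_j'$ are the images of the $u_j$ under one orthogonal projection, so $\operatorname{Gram}(u')\preceq\Gamma$. Moreover $\|PM_jP\|_{op}\le\rho_k$ and $\dim B\le D_k$.

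First let $b=\mu+h$, where $\mu\in U$, $|\mu|^2\le s'\sqrt k$ and $Ph=h$. Then

$$T_j=t_j+T_{u_j'}(Z)+\zeta_j+\sqrt2\,h^\top M_jPZ,\qquad t_j=\big\langle u_j,(\mu,hh^\top/\sqrt2)\big\rangle .$$

The last term of $T_j$ has variance at most $2\rho_kh^\top M_jh=O(\rho_k(1+|t|))$. We claim that

$$\big|E_b\psi(T)-E\psi(\mathcal N(t,\Gamma))\big|\le\eta. \tag{5.8}$$

If $|t|$ exceeds a constant that does not depend on $\rho_k$, both expectations are at most $\eta$, by Chebyshev's inequality and the compact support of $\psi$. For smaller $|t|$, (5.8) follows from (F2) if $\rho_k$ is small, since $\psi$ is Lipschitz.

At $b=0$, Lemma 5.3(a), (5.8) and (F1) for the four screens give power at least $\gamma_0-6\eta=\gamma+2\eta$.

Now let $d(b)\ge1$. If $b^\top Mb>s'\|M\|_F$ for one of the four screening matrices, the rejection probability is at most $\eta$. Otherwise $P_Ub$ is within the mesh of some $\mu_j$. Put $h=Pb$. By (3.1) and (5.6), each of the vectors $P_Ub-\mu_j$, $P_Vb$ and $P_Bb$ changes $d$ by at most $\delta$. Hence

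$$F_j(h,hh^\top)=d(\mu_j+h)\ge1-3\delta, \tag{5.9}$$

and $t_j\ge1$ at the parameter $\mu_j+h$.

The statistic $T$ depends on $X$ only through $P_UX$ and $PX$. Its laws under $b$ and under $\mu_j+h$ therefore differ by at most $\eta$ in total variation. By (5.8) and Lemma 5.3(a), the rejection probability at $b$ is at most $\alpha_0+3\eta=\alpha-6\eta$.

*Step 6: running time.* Only part (3) needs comment. For each of the boundedly many $\Gamma$, its constraints define a bounded convex set of tuples $u$.

For a good input, take the solution from Step 4 and a small constant $\sigma'>0$. The tuple

$$(1+\sigma')u_j+(0,\,2\sigma'P_W/\sqrt p),\qquad j\le J,$$

is the centre of a ball of solutions with radius of order $p^{-1/2}$, all of which satisfy $M_j\succeq\sigma'P_W/\sqrt p$. We add this last condition to the constraints.

To examine a candidate $u_j$, maximize the concave function $F_j$, up to an error $\delta/2$, over

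$$\big\{(h,S):\ S\succeq hh^\top,\ \langle u_j,(\mu_j,S/\sqrt2)\rangle\le1\big\}.$$

On this set $\operatorname{tr}S=O(\sqrt p)$, so this is a bounded convex program. If it finds a point of $\mathcal C_j$, we obtain a cutting plane. Otherwise the inequality in part (3) holds whenever $F_j\ge1-3\delta$, and by (5.9) this is all that Step 5 uses.

The ellipsoid method (Grötschel et al., 1988) therefore finds a suitable tuple for every good input within a fixed polynomial number of steps. It is stopped after that many steps on all inputs.

Finally, the screen for $I$ bounds $|X|$ by a polynomial, $\psi$ is Lipschitz, and at least $2\eta$ is left over in both error probabilities. It is thus enough to compute with polynomially many digits. $\square$

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *J. ACM*, 45.

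Bastian, P., Dette, H., Koletzko, L., and Möllenhoff, K. (2023). Comparing regression curves – an $L^1$-point of view. arXiv:2302.01121.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. (2025). Computational-statistical tradeoffs from NP-hardness. *FOCS*.

Briët, J., Regev, O., and Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13. arXiv:1412.4413.

Chen, J., Valiant, G., and Valiant, P. (2020). Worst-case analysis for randomly collected data. *NeurIPS*.

Chhor, J., Mukherjee, R., and Sen, S. (2024). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. *Bernoulli*, 30. arXiv:2211.08580.

Dette, H., Möllenhoff, K., Volgushev, S., and Bretz, F. (2018). Equivalence of regression curves. *J. Amer. Statist. Assoc.*, 113.

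Dwork, C., Feige, U., Kilian, J., Naor, M., and Safra, S. (1992). Low communication 2-prover zero-knowledge proofs for NP. *CRYPTO*.

Goldenshluger, A., Juditsky, A., and Nemirovski, A. (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.*, 9.

Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38.

Grötschel, M., Lovász, L., and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

Guruswami, V., Raghavendra, P., Saket, R., and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms*, 12.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. *Electron. J. Stat.*, 10.

Kilian, J., Petrank, E., and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. *STOC*.

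Moitra, A. and Wein, A. S. (2023). Precise error rates for computationally efficient testing. arXiv:2311.00289.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.*, 9.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34.

Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 46.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
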